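# The Possible Runtime Curves of Mixed Evolutionary Algorithms

Claude

*Autonomous unpublished manuscript*

***Abstract*—As one optimizer is blended into another, its performance traces a curve. This paper determines which curves occur for the expected runtime of elitist (1+1) algorithms with symmetric mutation. For the local search that flips one bit with probability α and two bits otherwise, the finite-valued runtime curves of pseudo-Boolean functions are, up to scale, exactly the positive rational functions with rational coefficients and only real poles. For any number of symmetric operators on finite domains, the runtime surfaces are exactly the positive rational functions whose denominator divides the determinant of a positive definite matrix pencil. On general domains with finitely many fitness values, they are exactly the positive functions that extend holomorphically to a tube with polynomial growth. A rational function occurs in that setting if and only if its denominator is hyperbolic.**

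## I. Introduction and Motivation

Lockett [12] studied performance along the line $\mathcal G_\alpha=\alpha\mathcal G_1+(1-\alpha)\mathcal G_2$ between two optimizers. He proved continuity for finitely determined criteria, observed that the dependence on $\alpha$ is nonlinear, and proposed searching for the best mixture, a task he called *convex control*. The objective of that search is the curve $\alpha\mapsto\phi(\mathcal G_\alpha,f)$. This paper asks the inverse question: which functions arise as such a curve?

Earlier work describes particular features of these curves. Lehre and Özcan [10] mixed one-bit and two-bit mutation and found problems on which a mixture beats both endpoints. He, He and Dong [5] compared the asymptotic convergence rates of mixed and pure strategies. For a different parameter, the mutation rate, Kelley [8] showed that the optimal values are dense in $[0,1]$, and Wang [14] studied the sign of the derivative of the runtime. No exact description of the possible curves appears to be known.

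The closest classifications come from simulation. Keane and O'Brien [7] determined which coins can be simulated from a coin of unknown bias, and Mossel and Peres [13] showed that finite automata produce exactly the rational functions over $\mathbb Q$ with values in $(0,1)$. An automaton may be wired freely. An elitist algorithm never returns to a worse fitness level, and with symmetric mutation it moves reversibly within each level.

It will be shown that this structure imposes one analytic restriction on the runtime, and that every positive function satisfying it occurs. The main classification is then specialized to finite domains and finally to the algorithm of Lehre and Özcan, where the operators are fixed and only the fitness function can be chosen. For example, some pseudo-Boolean function gives that algorithm a runtime exactly proportional to $1/(2-\alpha^2)$, and none gives a runtime proportional to $1/(2+\alpha^2)$.

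Three ideas are borrowed. The continuation argument of Section III-A is the one used for composite materials [1, 4]. The kernel of Section III-B follows the Fourier–Laplace method for hyperbolic equations [2]. The counting of operator choices in Section IV-B adapts the use of Bernstein polynomials in [7, 13].

## II. Review of Mixed Optimizers

### A. Formal Setting

Let $(X,\mu)$ be a probability space. A Markov kernel $P$ on $X$ is *symmetric* if the measure $\mu(dx)P(x,dy)$ is symmetric. Symmetric kernels $P_1,\dots,P_k$, with $k\ge2$, define one-step optimizers in the sense of [12] by

$$\mathcal G_i[\emptyset,f]=\mu,\qquad \mathcal G_i[t,f]=P_i(x_t,\cdot),$$

where $x_t$ is the most recent point of least fitness in the trajectory $t$. Thus fitness is minimized and ties are accepted.

Let $\Delta\subset\mathbb R^k$ be the closed probability simplex, with vertices $e_i$. For $\alpha\in\Delta$, the optimizer $\mathcal G_\alpha=\sum_i\alpha_i\mathcal G_i$ uses $P_i$ with probability $\alpha_i$ at each step. When $k=2$, a point of $\Delta$ is identified with its first coordinate. For operators $A_1,\dots,A_k$, write $A(z)=\sum_i z_iA_i$.

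**Definition 1:** A *problem* consists of $(X,\mu)$, symmetric kernels $P_1,\dots,P_k$, and a measurable fitness $f$ with finitely many values. It is required that $\mu(f>\min f)>0$, and that each $\mathcal G_i$ reach an optimum in expected time bounded over all starting points. The *runtime surface* of the problem is

$$r(\alpha)=\psi_0(\mathcal G_\alpha,f)-1,$$

where $\psi_0$ is the expected hitting time of [12]. That is, $r$ is the expected number of mutations made until an optimum is found.

A problem is *finite* if $X$ is finite and $\mu$ is uniform. The boundedness requirement then says only that each $r(e_i)$ is finite.

### B. Rates

Finite problems are conveniently specified by symmetric rates $c_i(x,y)\ge0$ for $x\ne y$. The associated continuous-time chain starts uniformly and jumps from $x$ to $y$ at rate $\sum_i\alpha_ic_i(x,y)$, provided that $f(y)\le f(x)$. Its mean time to an optimum is called the surface of the rates. Between different levels, only the improving direction needs to be specified.

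For a large integer $\Lambda$, the numbers $c_i(x,y)/\Lambda$ are the off-diagonal entries of symmetric stochastic matrices. Their surface is $\Lambda$ times that of the rates. Adding $(\Lambda-1)|X|$ isolated optimal points removes this factor.

### C. Hyperbolic Polynomials

A real homogeneous polynomial $q$ is *hyperbolic* with respect to $x\in\mathbb R^k$ if $q(x+\mathrm iy)\ne0$ for all $y\in\mathbb R^k$. Equivalently, $q(x)\neq0$ and $t\mapsto q(y+tx)$ has only real zeros for every real $y$. Two results will be used.

1. The component of $\{q\ne0\}\subset\mathbb R^k$ containing $x$ is a convex cone, and $q$ is hyperbolic with respect to each of its points [3].
2. If $k=3$ and $q(x)>0$, then $q(z)=\det B(z)$ for real symmetric matrices $B_i$ with $B(x)$ positive definite [6, 11].

## III. Properties of Runtime Surfaces

### A. Analytic Continuation

**Definition 2:** A function $r:\Delta\to\mathbb R$ has the *tube property* if it extends to a holomorphic function $\Psi$ on $\Gamma+\mathrm i\mathbb R^k$, for some open convex cone $\Gamma\supset\Delta$, such that $\Psi(tz)=\Psi(z)/t$ for $t>0$ and, for some $C$ and some integer $m\geq0$,

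$$|\Psi(x+\mathrm iy)|\le C(1+|y|)^m\qquad(x\in\Gamma,\ |x|=1).$$

**Theorem 3.1:** Every runtime surface is positive and has the tube property. For a finite problem, $r=p/\det B$ on $\Delta$, where $p$ is a polynomial and $B_1,\dots,B_k$ are symmetric positive definite matrices.

*Proof:* Positivity follows from $r\ge\mu(f>\min f)$. Let $Q_i$ be the transition operator of the current point under $\mathcal G_i$, killed at the optimum. It acts on $L^2(\{f>\min f\},\mu)$ and is block triangular with respect to the fitness levels. A diagonal block $Q_i^{(j)}$ is the restriction of $P_i$ to level $j$, plus multiplication by the rejection probability. It is therefore self-adjoint and sub-Markov.

By Markov's inequality, there is an $n$ such that every $(Q_i^{(j)})^n$ has norm at most $1/2$ on $L^\infty$. Symmetry gives the same bound on $L^1$, and interpolation gives it on $L^2$. Put $A_i=I-Q_i$ and $\delta=1-2^{-1/n}$. Then $\delta I\preceq A_i^{(j)}\preceq2I$. For $\alpha\in\Delta$, the diagonal blocks of $Q(\alpha)$ have norm at most $1-\delta$, so

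$$r(\alpha)=\sum_{t\ge0}\int Q(\alpha)^t1\,d\mu=\int A(\alpha)^{-1}1\,d\mu.\tag{1}$$

Let $x$ have $\ell^1$ distance less than $\delta/4$ from $\Delta$. The self-adjoint part of $A^{(j)}(x+\mathrm iy)$ is $A^{(j)}(x)\succeq(\delta/2)I$, so this block has an inverse of norm at most $2/\delta$. The off-diagonal blocks have norm $O(1+|y|)$. Back substitution through the finitely many levels bounds $\|A(x+\mathrm iy)^{-1}\|$ by a polynomial in $|y|$. The last expression in (1) is homogeneous of degree $-1$, so it supplies $\Psi$ on the cone generated by these $x$.

For a finite problem, let $B_i$ be the block diagonal part of $A_i$. Then $\det A=\det B$, and Cramer's rule applies. ∎

Symmetry is needed here. Take a plateau of three points that both operators leave for the optimum at rates $1,1,2$, and let the first operator also rotate the plateau at rate $1$. The resulting curve is proportional to $(5+12\alpha+9\alpha^2)/(2+5\alpha+4\alpha^2)$, which has nonreal poles. By contrast, $\det(\alpha B_1+(1-\alpha)B_2)$ has only real zeros, since $B_1$ and $B_2$ are simultaneously diagonalizable by congruence.

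### B. An Integral Representation

Functions with the tube property are averages of very simple rational functions.

**Lemma 3.2:** If $r>0$ has the tube property, then

$$r(\alpha)=p(\alpha)\int_K\frac{a(\xi)}{\langle\alpha,\xi\rangle^d}\,\nu(d\xi)\qquad(\alpha\in\Delta),\tag{2}$$

where $p$ is a polynomial, $d$ is a positive integer, $K\subset(0,\infty)^k$ is compact, $a$ is real and continuous, and $\nu$ is a probability measure.

*Proof:* The forms $\ell_j(z)=z_j+\sum_iz_i$ are linearly independent. Shrink $\Gamma$ so that $\ell_j(x)>|x|/2$ on it. Set $p=\prod_j\ell_j^{m+2}$ and $\Phi=\Psi/p$. Then $\Phi$ is homogeneous of degree $-d$, where $d=1+k(m+2)$, and for unit $x\in\Gamma$,

$$|\Phi(x+\mathrm iy)|\le C'\prod_j(1+|\ell_j(y)|)^{-2}.$$

Consequently

$$b(\xi)=(2\pi)^{-k}\int_{\mathbb R^k}\Phi(x+\mathrm iy)\,e^{\langle x+\mathrm iy,\xi\rangle}\,dy$$

is continuous. By Cauchy's theorem it does not depend on $x\in\Gamma$. It is real because $\Phi(\bar z)=\overline{\Phi(z)}$, and a change of variables gives $b(t\xi)=t^{d-k}b(\xi)$ for $t>0$.

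For fixed $x\in\Gamma$, the definition also gives $|b(t\xi)|=O(e^{t\langle x,\xi\rangle})$. Letting $t\to\infty$ shows that $b$ vanishes outside the dual cone $\Gamma^*$. Each $e_i$ is interior to $\Gamma$, so every nonzero point of $\Gamma^*$ has positive coordinates. Let $K=\Gamma^*\cap\Delta$. Fourier inversion followed by integration along rays yields

$$\Phi(\alpha)=\int e^{-\langle\alpha,\xi\rangle}b(\xi)\,d\xi=(d-1)!\int_K\frac{b(\xi)}{\langle\alpha,\xi\rangle^d}\,d\xi_1\cdots d\xi_{k-1}.$$

The measure of $K$ is positive because $r\neq0$. Normalizing it gives (2). ∎

## IV. Construction of Runtime Surfaces

The density in (2) may change sign, whereas waiting times are positive. This section shows how an algorithm can nevertheless produce such an expression exactly.

### A. Plateaus as Filters

A *Laplacian* is a symmetric matrix with zero row sums and nonpositive off-diagonal entries. The negatives of those entries are the rates of a walk on a plateau.

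**Definition 3:** A *filter* consists of a finite set $F$, Laplacians $L_1,\dots,L_k$ on $F$, and a vector $h\in[-1,1]^F$ with sum zero. Its *gain* is

$$g(\alpha)=|F|^{-1}h^{\mathsf T}(I+L(\alpha))^{-1}h.$$

Despite their sign pattern, Laplacians can reproduce any positive definite matrices simultaneously.

**Lemma 4.1:** Let $D_1,\dots,D_k$ be symmetric positive definite $d\times d$ matrices. There are Laplacians $L_i$ on a common finite set and a matrix $V$ such that

$$V^{\mathsf T}V=I,\qquad V^{\mathsf T}\mathbf 1=0,\qquad L_iV=VD_i.$$

If the $D_i$ are rational, then $V$ and the $L_i$ can be chosen rational.

*Proof:* Assume $d\ge2$, adding a diagonal entry if necessary. Choose $\epsilon>0$ with every $D_i'=D_i-\epsilon I$ positive definite. Write $D_i'=\sum_j\lambda_{ij}u_{ij}u_{ij}^{\mathsf T}$ with unit vectors $u_{ij}$, and let $R_{ij}$ be the reflection in $u_{ij}^\perp$. Then

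$$D_i'=\sum_j\tfrac12\lambda_{ij}(I-R_{ij}).$$

Let $\sigma$ be the uniform probability on the sphere of radius $\sqrt d$. Partition the sphere into $n$ cells of equal measure, where $n$ tends to infinity through a sequence of perfect squares and the diameters tend to zero. Such partitions result from cutting each spherical angle at its quantiles. The matrices $\Pi_{ij}(a,b)=n\,\sigma(a\cap R_{ij}b)$, indexed by cells, are symmetric and stochastic. Hence $\tilde L_i=\sum_j\frac12\lambda_{ij}(I-\Pi_{ij})$ is a Laplacian.

Let the rows of $W$ be the centroids of the cells. Then $W^{\mathsf T}\mathbf 1=0$ and $W^{\mathsf T}W/n\to I$, and the entries of $\Pi_{ij}W-WR_{ij}$ tend to zero uniformly. Put

$$V=W(W^{\mathsf T}W)^{-1/2},\qquad E_i=\tilde L_iV-VD_i'.$$

The entries of $V$ are $O(n^{-1/2})$ and those of $E_i$ are $o(n^{-1/2})$. Also $E_i^{\mathsf T}\mathbf 1=0$, and $V^{\mathsf T}E_i$ is symmetric with entries $o(1)$. Define

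$$L_i=\tilde L_i-E_iV^{\mathsf T}-VE_i^{\mathsf T}+V(V^{\mathsf T}E_i)V^{\mathsf T}+\epsilon\,(I-\mathbf 1\mathbf 1^{\mathsf T}/n).$$

This matrix is symmetric, annihilates $\mathbf 1$, and satisfies $L_iV=VD_i$. Its off-diagonal entries are at most $-\epsilon/n+o(1/n)$, so they are strictly negative for large $n$.

For the rational case, complete $(\mathbf 1/\sqrt n,V)$ to an orthogonal matrix $O$. Then $L_i=O\,\mathrm{diag}(0,D_i,L_i')\,O^{\mathsf T}$ for symmetric matrices $L_i'$. The first column of $O$ is rational. By a rational reflection and the Cayley transform, rational orthogonal matrices are dense among those with this first column. Replace $O$ by such a matrix and each $L_i'$ by a nearby rational symmetric matrix. The identities and the strict inequalities are preserved. ∎

### B. Assembling the Levels

The next construction passes a bias through a sequence of filters, counts a fixed number of operator choices, and then waits for a time determined by both.

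**Lemma 4.2:** Let $g$ be a product of gains of $d$ filters, and let $U,R$ be polynomials with $U>|R|$ on $\Delta$. Then $U+gR$ is the surface of strictly positive rates on a finite set $X$ whose size is a power of two. The rates are rational if the data are.

Suppose further that the data depend continuously on a parameter in a compact set, with fixed filter sets and bounded degrees. Then $X$ and $f$ can be fixed, with rates that are continuous in the parameter and rational wherever the data are.

*Proof:* Let $w$ be multinomial with parameters $n$ and $\alpha$. In falling factorial notation, a monomial satisfies $\alpha^\gamma=\mathbb E[\prod_i(w_i)_{\gamma_i}/(n)_{|\gamma|}]$. Hence $U(\alpha)=\mathbb E u_w$ and $R(\alpha)=\mathbb Ev_w$, where $u_w=U(w/n)+O(1/n)$ and $v_w=R(w/n)+O(1/n)$. Fix $n$ so large that

$$t^0(w,s)=u_w+sv_w>0\qquad(s=\pm1).$$

Regard the possible values of $w$ as elements of $G=(\mathbb Z/(n+1))^k$, and set $t^0(w,s)=1$ for the other elements of $G$.

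Number the given filters $1,\dots,d$. Append $n+1$ filters of gain one, each with $F=\{\pm1\}$, $L_i=0$ and $h(s)=s$. Put $\ell=d+n+1$. From worst to best, the fitness levels are a large set $X_0$, the sets $X_j=G\times F_j$ for $1\le j\le\ell$, and one optimal point. Let $N_j$ count the points at least as good as those of $X_j$. For rational $\rho,\delta>0$ with $\delta|X|\le\rho/2$, operator $i$ has the sum of the following rates.

1. *Noise.* Every two points are joined at rate $\delta$. Equivalently, at rate $\delta N_j$ a point of $X_j$ is replaced by a uniform point that is at least as good.
2. *Entry.* A point of $X_0$ advances at rate $\rho$ to $(0,y)\in X_1$, where $y$ has law $(1+h_1)/|F_1|$.
3. *Filtering.* At $(w,y)\in X_j$ with $1\le j<\ell$, the coordinate $y$ moves according to $\rho$ times the $i$th Laplacian of filter $j$. At rate $\rho-\delta N_j$, the point advances to $(w',y')\in X_{j+1}$. Here $y'$ has law $(1+h_j(y)h_{j+1})/|F_{j+1}|$, while $w'=w$ for $j\le d$ and $w'=w+e_i$ for $j>d$.
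4. *Waiting.* A point $x\in X_\ell$ moves to the optimum at a rate $a_x$ independent of $i$.

Consider a run until it reaches $X_\ell$ or the optimum. The times, types and destination levels of its noise and advance events have a law that depends on neither $\alpha$ nor the Laplacians. In particular, the mean duration $T$ of this phase is a constant, at most $2\ell/\rho$.

Call the run *clean* if it starts in $X_0$ and reaches $X_\ell$ with no noise event other than moves within $X_0$. Let $\theta$ be the probability of a clean run, and $\theta'$ the probability of reaching $X_\ell$ in any other way. The constants $T,\theta,\theta'$ are rational.

A run of the second kind becomes uniform on some $X_j$ with $j\ge1$, either at its start or through noise. The filtering moves preserve uniformity, so this run enters $X_\ell$ uniformly.

A clean run stays in $X_j$, for $1\le j<\ell$, for an exponential time of rate $\rho$. If $y$ enters with law $(1+\beta h_j)/|F_j|$, it leaves with law $(1+\beta(I+L(\alpha))^{-1}h_j)/|F_j|$, where $L$ belongs to filter $j$. It therefore enters the next level with $\beta$ multiplied by the gain of that filter. The final sign thus has mean $g(\alpha)$. Each advance is made by operator $i$ with probability $\alpha_i$, independently of everything else, so the final counter is multinomial and independent of the sign. Hence $t^0$ has mean $U+gR$ on arrival.

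Let $t(x)$ be the mean remaining time from $x\in X_\ell$, and let a bar denote the average over $X_\ell$. The surface is

$$T+\theta\,\mathbb E[t\mid\text{clean}]+\theta'\,\bar t.$$

It equals $U+gR$ provided that

$$t=\frac{t^0-\kappa}{\theta},\qquad\kappa=\frac{\theta T+\theta'\,\overline{t^0}}{\theta+\theta'}.$$

By the first-step equations, these times are obtained by setting

$$a_x=\frac{1+\delta\sum_{x'\in X_\ell}t(x')}{t(x)}-\delta N_\ell.$$

Take $\rho$ large, then $|X_0|$ large with $|X|$ a power of two, and then $\delta$ small. This makes $T$, $1-\theta$ and $\kappa$ as small as desired, so $t>0$ and $a_x>0$. All choices can be made uniformly over a compact family, and the formulas preserve continuity and rationality. ∎

The hypothesis $U>|R|$ costs nothing beyond positivity of the target.

**Lemma 4.3:** Let $\nu$ be a probability measure on a compact set $K\subset\mathbb R^k$. Let $p_\xi,q_\xi$ be polynomials of bounded degree, continuous in $\xi\in K$, with $q_\xi>0$ on $\Delta$. If $r=\int(p_\xi/q_\xi)\,d\nu$ is positive on $\Delta$, then

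$$r=\int(U+R_\xi/q_\xi)\,d\nu$$

for a polynomial $U$ and a continuous family of polynomials $R_\xi$ of bounded degree, with $U>|R_\xi|$ on $\Delta$. If $K$ is a point and $p,q$ have rational coefficients, so do $U,R$.

*Proof:* Let $U_\xi$ be the Bernstein polynomial of degree $n$ of $p_\xi/q_\xi$. Put $U=\int U_\xi\,d\nu$ and $R_\xi=p_\xi-q_\xi U_\xi$. The identity is immediate. Since $U$ is the Bernstein polynomial of $r$, it is at least $\min r>0$. By equicontinuity, $R_\xi\to0$ uniformly on $K\times\Delta$ as $n\to\infty$. ∎

## V. Classification of Runtime Surfaces

### A. General Domains

**Theorem 5.1:** A function on $\Delta$ is a runtime surface if and only if it is positive and has the tube property.

*Proof:* Necessity is Theorem 3.1. For sufficiency, start from (2) and choose $\lambda$ with $\lambda\xi_i\ge1$ for all $\xi\in K$ and all $i$. Consider the filter on $\{\pm1\}$ with $h(s)=s$ in which operator $i$ changes the sign at rate $(\lambda\xi_i-1)/2$. Its gain is $1/(\lambda\langle\alpha,\xi\rangle)$.

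Apply Lemma 4.3 with $q_\xi=(\lambda\langle\alpha,\xi\rangle)^d$, and then Lemma 4.2 with $d$ copies of this filter. The result is a continuous family of positive rates on one finite set $X$, with one fitness function, whose surfaces average to $r$. Convert the rates to kernels as in Section II-B, using a common $\Lambda$. On $K\times X$, take the product of $\nu$ and the uniform measure, and let every operator leave $\xi$ unchanged. These kernels are symmetric and their surface is $r$. By compactness, the probability of jumping directly to an optimum is bounded below, so the runtimes are bounded. ∎

For example, $\sqrt{1+\alpha}$ is a runtime curve. The function $e^\alpha$ is not, because its homogeneous extension grows exponentially in the tube.

**Corollary 5.2:** Let $r$ be positive and rational on $\Delta$, and write its extension of degree $-1$ as $p/q$ with coprime homogeneous polynomials. Then $r$ is a runtime surface if and only if $q$ is hyperbolic with respect to every point of $\Delta$.

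*Proof:* If $r$ has the tube property, then $q\Psi=p$ throughout the tube. A zero of $q$ there would force $p$ to vanish on an open part of the hypersurface $q=0$, contradicting coprimality.

Conversely, Section II-C shows that $q$ is hyperbolic with respect to every $x$ in a compact convex neighborhood of $\Delta$. For such $x$ and real $y$, there are real $\lambda_j$ with

$$|q(x+\mathrm iy)|=|q(x)|\prod_j|1+\mathrm i\lambda_j|\ge|q(x)|.$$

Thus $p/q$ has the tube property. ∎

### B. Finite Domains

**Theorem 5.3:** A function $r$ is the surface of a finite problem if and only if $r>0$ and $r=p/\det B$ on $\Delta$, for a polynomial $p$ and symmetric positive definite matrices $B_1,\dots,B_k$.

*Proof:* Necessity is Theorem 3.1. Conversely, rescale so that $B_i\succ I$. Let $B_i^{[j]}$ be the leading $j\times j$ submatrix. Apply Lemma 4.1 to the matrices $B_i^{[j]}-I$, and let $h$ be the last column of $V$. This gives a filter with gain

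$$\frac1{|F|}\bigl(B^{[j]}(\alpha)^{-1}\bigr)_{jj}=\frac1{|F|}\,\frac{\det B^{[j-1]}(\alpha)}{\det B^{[j]}(\alpha)}.$$

The product $g$ of these gains is a constant multiple of $1/\det B$. Lemma 4.3, with $K$ a point, gives $r=U+gR$ with $U>|R|$. Lemma 4.2 completes the construction. All the data are rational if $p$ and the $B_i$ are. ∎

**Corollary 5.4:** For $k\le3$, every rational runtime surface is the surface of a finite problem.

*Proof:* By Corollary 5.2 the denominator $q$ is hyperbolic, and it may be taken positive on $\Delta$. For $k=2$ it is a product of linear forms positive on $\Delta$, which gives diagonal $B_i$. For $k=3$, use the representation in Section II-C. Since $\det B$ has no zero on $\Delta$, definiteness at one point of $\Delta$ implies definiteness at all its vertices. ∎

### C. One-Bit and Two-Bit Mutation

So far the operators have been designed along with the fitness. Now let $X=\{0,1\}^N$, let $P_1$ flip one uniformly chosen bit, and let $P_2$ flip a uniformly chosen pair of distinct bits. Call the surface of such a problem a *local search curve*.

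**Theorem 5.5:** A function $r:[0,1]\to(0,\infty)$ has a positive rational multiple that is a local search curve if and only if $r$ is a rational function with rational coefficients and only real poles.

*Proof:* Necessity follows from Theorem 3.1, the remark after it, and the rationality of the transition probabilities. For sufficiency, a finite problem is placed inside a quotient of the cube by means of Hamming codes.

*Step 1: a finite problem.* Up to a constant, an irreducible factor over $\mathbb Q$ of the denominator of $r$ has the form $\prod_{j=1}^d(\lambda_j\alpha+1-\alpha)$. The $\lambda_j$ are distinct and conjugate, and they are positive because the poles are real and outside $[0,1]$. The Hankel matrices

$$B_1=\Bigl(\sum_j\lambda_j^{a+b+1}\Bigr)_{0\le a,b<d},\qquad B_2=\Bigl(\sum_j\lambda_j^{a+b}\Bigr)_{0\le a,b<d}$$

are rational and positive definite. By the Vandermonde factorization, $\det B(\alpha)$ is a constant multiple of the factor. Taking direct sums, the proof of Theorem 5.3 gives $r=U+gR$ with rational data.

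Apply Lemma 4.2 to the family $U-b$, for $0\le b\le b_0$ with $b_0>0$ small. This gives a fixed pair $(X,f)$ and rates with surface $r-b$. The rates are rational for rational $b$ and lie in a fixed interval $[\delta,C]$, where $0<\delta<C$ are rational. Dividing them by $C|X|$ gives stochastic matrices $\beta J_X+(1-\beta)P_i'$. Here $\beta=\delta/C$, the kernel $J_X$ is uniform, and $P_i'$ is symmetric and stochastic.

Let $Y=X\times\{0,1\}$, with fitness inherited from $X$. Choose an integer $\Lambda'\geq4$ such that $\Lambda=C|X|\Lambda'\ge1/b_0$, and set

$$Q_i=\Bigl(1-\frac1{\Lambda'}\Bigr)I+\frac1{\Lambda'}\left(\beta J_Y+(1-\beta)\begin{pmatrix}0&P_i'\\P_i'&0\end{pmatrix}\right).$$

These kernels have surface $\Lambda(r-b)$. Let $\mathcal M$ be the set of perfect matchings of $Y$, viewed as permutation matrices. The kernel $J_Y$ is a positive combination of $I$ and all members of $\mathcal M$. Birkhoff's theorem, applied to $P_i'$, therefore gives

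$$Q_i=I+\sum_{M\in\mathcal M}w_i(M)(M-I),\qquad w_i(M)\ge\eta,\quad\sum_Mw_i(M)\le\tfrac14,$$

with $\eta>0$ independent of $b$.

Put $n=|Y|$ and $c=2^{n-1}/n$. Choose a binary vector space $H$ with $|H|\ge\max(4/\eta,\,10|\mathcal M|+2)$. Now fix

$$\theta=\frac1{c|H|},\qquad b=\frac{1-\theta}\Lambda.$$

For this $b$, the weights $w_i(M)$ can be taken rational.

*Step 2: tiles.* Let $E$ and $O$ be the vectors of even and odd weight in $\mathbb F_2^Y$, and write $1_u$ for the unit vectors. For a bijection $\pi:Y\to\mathbb F_2^{\log_2n}$ and a vector $a$ in its range, define the *tile*

$$T_{\pi,a}=\Bigl\{z\in E:\ \sum_uz_u\pi(u)=a\Bigr\}.$$

It is a coset of an extended Hamming code and has $c$ elements. For each $z\in O$, exactly one $t\in T_{\pi,a}$ makes $z+t$ a unit vector $1_v$, namely the one for which $\pi(v)=a+\sum_uz_u\pi(u)$. Taking $z=1_u$ defines a permutation $u\mapsto v$. This permutation is the identity if $a=0$ and a perfect matching otherwise, and every perfect matching arises in this way.

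If $\nu$ is a mixture of uniform laws on tiles, then the matrix $[\nu]_{uv}=c\,\nu(1_u+1_v)$ is the corresponding mixture of permutations. Translates of tiles by elements of $E$ are tiles, so $\nu*\nu$ is again such a mixture.

Using the weights $w_1$, choose $\nu_0$ with $[\nu_0]=Q_1$. Write $[\nu_0*\nu_0]=I+\sum_Mw_0(M)(M-I)$ with rational $w_0(M)\in[0,1]$. For an even integer $m$, put $N'=mc|H|$ and

$$x(M)=|H|\,w_2(M)+\frac2{mc}\bigl(w_1(M)-w_2(M)\bigr)-w_0(M).$$

Choose $m$ so that all $mw_1(M)$ and all $m^2x(M)/2$ are integers. Then $\nu_0$ is the average of $m$ tiles, with repetitions, and $2\le x(M)\le|H|w_2(M)+2$.

*Step 3: fitting the two-bit moves.* An average $\nu_h$ of $m$ tiles will be chosen for each nonzero $h\in H$. Suppose $T_{\pi,a}$ induces $M$, and $\nu_h$ consists of $m/2-j$ copies of $T_{\pi,a}$ and $m/2+j$ copies of $T_{\pi,0}$. Then

$$[\nu_h*\nu_h]=I+\Bigl(\frac12-\frac{2j^2}{m^2}\Bigr)(M-I).$$

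Let $s_M=\lceil2x(M)\rceil\ge4$. The number $(s_M-2x(M))m^2/4$ is an integer in $[0,m^2/4)$. By Lagrange's theorem it equals $j_1^2+\dots+j_4^2$, with $0\le j_i<m/2$. Assign $s_M$ nonzero elements of $H$ to $M$, using these four values of $j$ and otherwise $j=0$. Their coefficients of $M-I$ sum to $x(M)$.

In total this uses at most $|H|/2+5|\mathcal M|\le|H|-1$ elements. Give each remaining nonzero element $m$ copies of one tile with $a=0$. By the definition of $x(M)$,

$$\frac1{|H|}\sum_{h\in H}[\nu_h*\nu_h]=Q_2+\frac2{N'}(Q_1-Q_2).\tag{3}$$

*Step 4: the fitness function.* List, with multiplicity, the $N'$ pairs $(t,h)$ in which $t$ belongs to one of the $m$ tiles of $\nu_h$. Let $S$ be the law of a uniform entry. The list contains zero. It spans $E\times H$, since every $h$ occurs and every $(1_u+1_v,0)$ occurs. Delete one zero entry and call the remaining entries $z_1,\dots,z_N$, where $N=N'-1$.

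Let $\Omega=O\times H$ and $D=\{(1_u,0):u\in Y\}$, so that $|D|/|\Omega|=\theta$. Give $(1_u,0)$ the fitness of $u$, and give all of $\Omega\setminus D$ one strictly worse value. Fix $\omega_0\in\Omega$. The fitness of a string $x\in\{0,1\}^N$ is defined to be that of $\omega_0+\sum_jx_jz_j$. Under this map, local search becomes an elitist walk on $\Omega$ with a uniform start.

Counting single entries and ordered pairs of entries shows that the two operators propose an increment $z\ne0$ with respective probabilities

$$\frac{N'}N\,S(z)\qquad\text{and}\qquad\frac{N'}N\cdot\frac{N'\,(S*S)(z)-2S(z)}{N'-2}.\tag{4}$$

By Step 2, an increment with law $S$ leads into $D$ with probability exactly $\theta$ from every point of $\Omega$. The same then holds for $S*S$. Put $\epsilon=\theta N'/N$. By (4), both operators enter $D$ with probability $\epsilon$ from every outside point, and both propose to leave $D$ with the same probability from every inside point. Since the proposals are symmetric, the walk remains uniform on $\Omega\setminus D$ until it enters $D$, and it enters $D$ uniformly. The mean time spent outside $D$ is $(1-\theta)/\epsilon$.

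Between points of $D$, the transition matrix of $S$ is $\theta Q_1$, and that of $S*S$ is $\theta$ times (3). Substitution in (4) gives off-diagonal proposal probabilities $\epsilon Q_1$ and $\epsilon Q_2$. Proposals to leave $D$ are rejected. The local search curve is therefore

$$\frac{1-\theta}\epsilon+\frac{\Lambda(r-b)}\epsilon=\frac\Lambda\epsilon\,r.$$

∎

### D. Convex Control

**Corollary 5.6:** Every positive continuous function on $[0,1]$ is a uniform limit of rescaled local search curves. A number $a\in[0,1]$ is the unique minimizer of some local search curve if and only if it is algebraic.

*Proof:* Theorem 5.5 covers all positive polynomials with rational coefficients, which proves the first claim. A unique minimizer is an endpoint or a critical point of a nonconstant rational function over $\mathbb Q$, so it is algebraic.

Conversely, let $q$ be the minimal polynomial of $a$, and put $p_0(t)=q(t)/(t-a)$. A primitive of $qp_0=(t-a)p_0^2$ has its unique minimum at $a$, with positive second derivative there. For a rational polynomial $p$ of the same degree sufficiently close to $p_0$, a primitive of $qp$ is still critical at $a$ and is close in $C^2$. Thus $a$ remains its unique minimizer on $[0,1]$. Add a rational constant to make it positive. ∎

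## VI. Discussion and Future Work

Even for one-bit and two-bit mutation, the objective of convex control can have any number of local minima. An interior mixture can be better or worse than both endpoints by any factor. Guarantees for tuning that rely on convexity or unimodality must therefore come from assumptions on the fitness function. The reality of the poles is an exact constraint, but it restricts no approximate shape.

The constructions are very large, and the pseudo-Boolean functions have many optimal points. The least dimension needed for a given curve is not determined here. Curves that are infinite at an endpoint are also not classified. These include the curves of functions with a unique optimum, because two-bit flips preserve parity. If such a curve is finite in the interior, its poles are still real, since the pencil $B$ of Theorem 3.1 is positive definite there.

For $k\ge4$, this paper does not decide whether every rational surface has a finite realization. By Corollary 5.2 and Theorem 5.3, that question asks whether every polynomial hyperbolic on $\Delta$ divides the determinant of a pencil definite on $\Delta$. This is a weakened form of the generalized Lax conjecture, which Kummer and Netzer [9] establish for strictly hyperbolic polynomials.

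## VII. Conclusion

The expected runtime of a mixture of elitist (1+1) algorithms with symmetric mutation has been characterized as a function of the mixing weights. Apart from positivity, the conditions are the tube property on general domains and a definite determinantal denominator on finite domains. For one-bit and two-bit local search, the choice of fitness function alone produces, up to scale, every positive rational curve over $\mathbb Q$ whose poles are real.

## References

[1] D. J. Bergman. The dielectric constant of a composite material: A problem in classical physics. *Physics Reports*, 43, 1978.

[2] L. Gårding. Linear hyperbolic partial differential equations with constant coefficients. *Acta Mathematica*, 85, 1951.

[3] L. Gårding. An inequality for hyperbolic polynomials. *Journal of Mathematics and Mechanics*, 8, 1959.

[4] K. Golden and G. Papanicolaou. Bounds for effective parameters of heterogeneous media by analytic continuation. *Communications in Mathematical Physics*, 90, 1983.

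[5] J. He, F. He, and H. Dong. Pure strategy or mixed strategy? arXiv:1112.1517, 2011.

[6] J. W. Helton and V. Vinnikov. Linear matrix inequality representation of sets. *Communications on Pure and Applied Mathematics*, 60, 2007.

[7] M. S. Keane and G. L. O'Brien. A Bernoulli factory. *ACM Transactions on Modeling and Computer Simulation*, 4(2), 1994.

[8] A. J. Kelley. All constant mutation rates for the (1+1) evolutionary algorithm. arXiv:2602.18989, 2026.

[9] M. Kummer and T. Netzer. The generalized Lax conjecture for strictly hyperbolic polynomials. arXiv:2609.24542, 2026.

[10] P. K. Lehre and E. Özcan. A runtime analysis of simple hyper-heuristics: To mix or not to mix operators. In *Foundations of Genetic Algorithms (FOGA-2013)*. ACM, 2013.

[11] A. S. Lewis, P. A. Parrilo, and M. V. Ramana. The Lax conjecture is true. *Proceedings of the American Mathematical Society*, 133, 2005.

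[12] A. J. Lockett. Measure-theoretic analysis of performance in evolutionary algorithms. In *IEEE Congress on Evolutionary Computation (CEC-2013)*. IEEE Press, 2013.

[13] E. Mossel and Y. Peres. New coins from old: Computing with unknown bias. *Combinatorica*, 25, 2005.

[14] R. Wang. Signed sensitivity of expected hitting time to mutation rate in the (1+1) EA: Per-state sign theorems and verifiable certificates for non-lumpable families. arXiv:2609.12510, 2026.
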